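# On the undecidability of finite termination of a damped Newton method for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The damped Newton method of Harker and Pang solves a P-matrix linear complementarity problem (LCP) in one step once an iterate is close to the solution. We prove that it is undecidable whether this ever happens. For every rational backtracking factor, we construct a single LCP with rational data and a P-matrix for which no algorithm can tell from a rational starting point whether the method, run in exact arithmetic, terminates. No computable function of the starting point bounds the length of the terminating runs. This holds for every Armijo constant and every choice of generalized Jacobians, and the LCP can be adapted to a nonmonotone line search of any prescribed memory. Undecidability is also proved for the monotone method started at the origin, with a fixed matrix and a variable right-hand side, and for Harker and Pang's direction with exact line search. The matrices we construct are not positive semidefinite.

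*Keywords:* linear complementarity problems; nonsmooth equations; Newton's method; finite termination; P-matrices; undecidability

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for a vector $x$ with
$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0 .$$
Its solutions are the zeros of the piecewise affine map
$$H(x):=\min\{x,Mx+q\}.\tag{1}$$
Harker and Pang [14] applied Newton's method with an Armijo line search to $H(x)=0$ and asked whether the iteration terminates finitely. Fischer and Kanzow [10] answered the local part of this question. If $M$ is a P-matrix, then every generalized Jacobian of $H$ is nonsingular, and one step from any point near the solution reaches it exactly. Finite termination is therefore equivalent to convergence to the solution.

The global part is the subject of this paper. For a P-matrix, $H$ is a Lipschitz homeomorphism with a Lipschitz inverse. For a smooth map with these properties, the damped Newton method would converge from every starting point. For the map (1), the classical global results need an extra hypothesis on the run: step sizes that do not tend to zero, or a differentiability property of $\|H\|^2$ at an accumulation point. See Pang [17] and the account in Hans and Raasch [13]. One would like to remove this hypothesis, or to replace it by a criterion that can be checked from the data and the starting point.

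Our main result shows that the hypothesis cannot be removed and that no exact criterion of this kind exists. For each rational backtracking factor and each two-counter machine, there is a rational P-matrix LCP on which the method simulates the machine. Every input corresponds to a whole ball of starting points. If the machine halts, the method terminates. Otherwise it converges to a point that is not a solution. Hence there is one fixed P-matrix LCP for which termination is undecidable and the terminating runs admit no computable bound. All statements refer to exact arithmetic.

Some earlier work should be mentioned. Ben Gharbia and Gilbert [3] showed that the method with unit steps can cycle for P-matrices, and the cyclic block of our matrix is modelled on their examples. Dussault, Frappier and Gilbert [7] proved that a scheme containing a version of Harker and Pang's method can need $n$ iterations. Global convergence has been obtained by changing the direction [8,13,18] or by searching along a path [19].

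Complexity theory has been applied to the runs of an algorithm before. Predicting the path of the simplex method is PSPACE-complete for certain pivoting rules [1,9]. The set of good starting points of Newton's method for polynomials is in general undecidable in the real number model [5], which is a different notion from the Turing undecidability used here. Counter machines have been embedded in piecewise affine systems by Blondel et al. [4], and infinitely many steps are packed into finite time in Asarin and Maler [2]. The construction closest to ours is that of Gamarnik and Katz [11] for the Skorokhod problem, a continuous-time complementarity system with a completely-S matrix. They also use a cyclic block and one coordinate for each state. Here three further difficulties arise. All principal minors must be positive, the step sizes are chosen by the line search, and an infinite run must have summable step sizes, so that errors are magnified relative to the step.

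Section 2 states the algorithm and the background we need. Section 3 constructs the LCP, and Section 4 proves the main result. Section 5 treats the starting point $x^0=0$ and exact line search. Section 6 contains some final remarks.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $e_i$ for a unit vector and $e$ for the vector of ones. The componentwise positive part of $u$ is $u_+$. Linear forms are identified with row vectors.

## 2 Mathematical Background and Algorithm

A matrix is a *P-matrix* if all its principal minors are positive. In this case LCP$(q,M)$ has exactly one solution [6]. The P-matrices form an open set, and a block triangular matrix whose diagonal blocks are P-matrices is a P-matrix.

Put $u(x):=x-(Mx+q)$, so that $H(x)=x-u(x)_+$. We call $x$ *degenerate* if some component of $u(x)$ vanishes.

**Definition 1** *A matrix $S=\operatorname{diag}(s_1,\dots,s_n)$ with $s_j\in[0,1]$ is* admissible *at $x$ if $s_j=1$ whenever $u_j(x)>0$, and $s_j=0$ whenever $u_j(x)<0$. The corresponding* Newton point *is the solution $\hat x$ of*
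$$\hat x=S\,u(\hat x).\tag{2}$$

The matrix of the linear system (2) is $I-S+SM$. It is nonsingular if $M$ is a P-matrix [10, Theorem 5].

**Algorithm 1** *(Damped Newton method)*

(S.0) *Choose $x^0\in\mathbb R^n$, $\beta,\sigma\in(0,1)$ and an integer $D\ge0$. Set $k:=0$.*

(S.1) *If $H(x^k)=0$, stop.*

(S.2) *Choose $S_k$ admissible at $x^k$ and compute the Newton point $\hat x^k$.*

(S.3) *Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with*
$$\|H((1-t)x^k+t\hat x^k)\|^2\le\max_{0\le l\le\min\{D,k\}}\|H(x^{k-l})\|^2-\sigma t\|H(x^k)\|^2 .$$

(S.4) *Set $x^{k+1}:=(1-t_k)x^k+t_k\hat x^k$, increase $k$ by one and go to (S.1).*

For $D=0$, this is Algorithm 1 of [10] with $y^0=Mx^0+q$. The admissible matrices correspond to the elements of Clarke's generalized Jacobian used there. Harker and Pang's direction is obtained by requiring
$$\hat x_j=u_j(\hat x)_+\quad\text{whenever } u_j(x)=0,\tag{3}$$
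which is one particular admissible choice [10, Section 4]. For $D>0$, step (S.3) is a nonmonotone rule of the type introduced in [12].

The following lemma describes the residual along a step.

**Lemma 2** *Let $S$ be admissible at $x$, let $\hat x$ be the Newton point, and put $x(t):=(1-t)x+t\hat x$. Then*
$$H(x(t))=(1-t)H(x)-o(t),\qquad o(t):=u(x(t))_+-S\,u(x(t)).$$
*Moreover, $o(t)\ge0$, $o(0)=0$, and $o_j$ is Lipschitz continuous with constant $|u_j(\hat x)-u_j(x)|$.*

**Proof.** The affine map $z\mapsto z-Su(z)$ equals $H(x)$ at $x$ and vanishes at $\hat x$. This gives the formula. The other assertions hold because $\xi\mapsto\xi_+-s_j\xi$ is nonnegative, has Lipschitz constant one, and vanishes at $u_j(x)$. □

A *two-counter machine* has two counters with values in $\{0,1,2,\dots\}$ and finitely many labels. Among them are an initial label and a different halting label. Every label except the halting one carries an instruction of one of two kinds:

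- add one to counter $i$ and go to a specified label;
- if counter $i$ is zero, go to a specified label; otherwise subtract one from it and go to a second specified label.

On *input* $m$, the counters start at $(m,0)$. We use the following classical result.

**Theorem 3** (Minsky [16, Chapter 14]) *There is a two-counter machine for which the set of inputs on which it halts is undecidable.*

## 3 Construction of the Problem

Fix a rational $\beta\in(0,1)$ and a two-counter machine. The Newton iteration will store the counters in units of the current step size. Since the step size has to decrease, we first rewrite the machine as a program that tolerates changes of this unit.

The program has three rational registers $r=(r_1,r_2,r_3)$ and a finite set $Q$ of *nodes*. A node $\nu$ is either halting or of one of four types.

- A *move* adds a fixed vector $a_\nu$ to $r$ and goes to a node $\nu'$.
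- A *test* of register $i$ goes to $\nu'$ if $r_i\ne0$, and to $\nu''$ if $r_i=0$.
- A *cleaning node* leaves $r$ unchanged and goes to $\nu'$.
- A *shrinking node* replaces $r$ by $r/\beta$ and goes to $\nu'$.

Each instruction of the machine is replaced by the following *round*.

(R1) Execute the instruction on $(r_1,r_2)$, using at most one test and one move.

(R2) For $i=1$ and then for $i=2$, do the following. While $r_i\ne0$, subtract $1$ from $r_i$ and add $1$ to $r_3$. Pass a cleaning node. While $r_3\neq0$, subtract $1$ from $r_3$ and add $\beta$ to $r_i$. Pass another cleaning node.

(R3) Pass a shrinking node and go to the next label.

Part (R2) multiplies both counters by $\beta$, and (R3) restores them. Thus a round has the same effect as the instruction.

Finally, we take three copies of every node, one for each *phase* $\varphi\in\mathbb Z/3\mathbb Z$, and let every transition increase the phase by one. From now on $Q$ denotes this enlarged set. It contains one halting node in each phase.

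Let $N:=|Q|+3$, and index the coordinates of $\mathbb R^N$ by the nodes and the registers. On input $m$, the program starts with $r^0=(m,0,0)$ and passes through configurations $(\nu_k,r^k)$. We encode them as
$$p^k:=e_{\nu_k}+r^k\in\mathbb R^N .$$
Put $\rho_\nu:=\beta$ for shrinking nodes and $\rho_\nu:=1$ otherwise, and put $a_\nu:=0$ unless $\nu$ is a move. Define
$$\rho_k:=\rho_{\nu_k},\qquad\lambda_k:=\rho_0\cdots\rho_{k-1},\qquad d_\nu:=\rho_\nu e_{\nu'}-e_\nu+a_\nu,\qquad d^k:=\rho_kp^{k+1}-p^k .$$
With $\nu=\nu_k$, we have $d^k=d_\nu+e_{\nu''}-e_{\nu'}$ if $\nu$ is a test that finds a zero, and $d^k=d_\nu$ otherwise. In particular, $d^k$ takes only finitely many values.

We say that coordinate $i$ is *reset* at step $k$ if $\nu_k$ is a cleaning node and $p^k_i=0$.

**Lemma 4** *For every input $m$, the following hold.*

*(a) Each component of $p^k$ is zero or at least $\beta$.*

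*(b) Each coordinate is reset at least once in every round.*

*(c) $\sum_k\lambda_k\|p^k\|_\infty\le30(m+1)^2/(1-\beta)^3$.*

**Proof.** Part (a) is clear. Each register is empty at one of the four cleaning nodes of a round. These nodes are distinct, so each node coordinate also vanishes at one of them. This proves (b).

In round $j=0,1,\dots$ we have $\lambda_k=\beta^j$, and the sum of the counters is at most $m+j+1$. The round has at most $11+4(m+j+1)\le15(m+j+1)$ steps. Count a halting configuration as a round with one step. Then the sum in (c) is at most $15(m+1)^2\sum_j(j+1)^2\beta^j$, and (c) follows. □

We now turn to the LCP. A *gate* is a pair $(\ell,c)$ consisting of a linear form $\ell$ on $\mathbb R^N$ and a vector $c\in\mathbb R^N$. Given gates $(\ell_j,c_j)$, $j=1,\dots,n$, and a vector $b\in\mathbb R^N$, let $L$ have the rows $\ell_j$ and let $C$ have the columns $c_j$. Set
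$$M:=I-LC,\qquad q:=-Lb,\qquad v(x):=Cx+b .\tag{4}$$
Then $u(x)=Lv(x)$. By (2), the Newton point $\hat x$ and the vector $\hat v:=v(\hat x)$ satisfy
$$\hat x_j=s_j\ell_j(\hat v),\qquad\hat v=b+\sum_js_j\ell_j(\hat v)c_j .\tag{5}$$
Thus gate $j$ has no influence on $\hat v$ when $\ell_j(v(x))<0$.

Let $\pi_\varphi(v)$ be the sum of the coordinates $v_\nu$ over the nodes of phase $\varphi$. Put
$$B:=\frac2\beta,\qquad b:=\frac1{1+B}\sum_{\nu\text{ halting}}e_\nu .$$
Let $\kappa\le\beta(1-\beta)/(8N)$ be the reciprocal of a positive integer. For a node $\nu$ and any coordinate $i$, define
$$g^\nu_i(v):=v_i+\kappa\sum_{\mu\in Q\setminus\{\nu\}}v_\mu .$$
We use four families of gates. They depend on positive rational parameters $\varepsilon\le1$, $\eta\le\kappa/4$ and $W$, which will be chosen in this order.

*Node gates* perform the transitions. For each non-halting node $\nu$, of phase $\varphi$, take
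$$\ell_\nu(v):=\varepsilon\bigl(2v_\nu-\pi_\varphi(v)\bigr)-\pi_{\varphi+1}(v)-B\pi_{\varphi+2}(v),\qquad c_\nu:=\frac{d_\nu-b}{\ell_\nu(d_\nu)} .$$
Here $\ell_\nu(d_\nu)=-\rho_\nu-\varepsilon$. The matrix $G_\nu:=I-c_\nu\ell_\nu$ satisfies $G_\nu d_\nu=b$ and $\det G_\nu=\ell_\nu(b)/\ell_\nu(d_\nu)>0$.

The next two families are *attached* to nodes. A gate attached to $\nu$ is specified by a form $\ell$ with $\ell(d_\nu)\ne0$ and a vector $f$. Its column is $c:=G_\nu f/\ell(d_\nu)$. Suppose that $s_\nu=1$ and that all other gates with $s_j\neq0$ are attached to $\nu$. Then (5) gives
$$\hat v=d_\nu+\sum_{j\text{ attached to }\nu}s_j\frac{\ell_j(\hat v)}{\ell_j(d_\nu)}f_j .\tag{6}$$

*Test gates* perform the branching. To each test $\nu$ of a register $i$, attach the gate with
$$\ell(v):=\ell_\nu(v)-\frac{2\varepsilon}\beta v_i,\qquad f:=e_{\nu''}-e_{\nu'} .$$
We have $\ell(d_\nu)=-1-\varepsilon$. Since $\nu'$ and $\nu''$ lie in the same phase, $\ell(f)=\ell_\nu(f)=0$.

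*Cleaning gates* correct errors. To each cleaning node $\nu$, attach one gate for every coordinate $i\ne\nu$ and every threshold $\theta\in\{-2\eta,\,-2\eta+\kappa\eta,\dots,2\eta\}$:
$$\ell(v):=\theta v_\nu-g^\nu_i(v),\qquad f:=\begin{cases}\kappa\eta\,e_i&\text{if }\theta<2\eta,\\-2\eta\,e_i&\text{if }\theta=2\eta.\end{cases}$$
Here $\ell(d_\nu)\le-\theta-\kappa\le-\kappa/2$. The number of these gates does not depend on $\eta$.

*Walls* control the line search. For each non-halting node $\nu$, take
$$\ell:=-\frac{2W}{1-\beta}\,g^\nu_\nu,\qquad c:=0 .$$

**Lemma 5** *If $\varepsilon$ and then $\eta$ are sufficiently small, $M$ is a P-matrix for every $W$. Moreover, $C$ has rank $N$.*

**Proof.** Consider first the block of $M$ belonging to the node gates, at $\varepsilon=0$. Then $\ell_\mu(b)=-1$ for every node gate $\mu$, so the block is $I+T$ with $T_{\mu\nu}=(\ell_\mu(d_\nu)+1)/\rho_\nu$. If $\nu$ has phase $\varphi$, then
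$$\rho_\nu T_{\mu\nu}=\begin{cases}1-\rho_\nu&\text{if $\mu$ has phase }\varphi,\\1+B&\text{if $\mu$ has phase }\varphi+1,\\-(B\rho_\nu-2)&\text{if $\mu$ has phase }\varphi+2 .\end{cases}$$
Note that $1-\rho_\nu\ge0$ and $0\le B\rho_\nu-2\le1+B$.

A row of $T$ depends only on its phase. Hence, for any index set $J$, we can write $T_{JJ}=EF$, where $E$ is the $|J|\times3$ incidence matrix of nodes and phases. Column $\varphi$ of the $3\times3$ matrix $FE$ is the sum of the columns of $F$ of phase $\varphi$. Its entries in the rows $\varphi,\varphi+1,\varphi+2$ therefore have the form $X_\varphi,Y_\varphi,-Z_\varphi$, with $X_\varphi\ge0$ and $0\le Z_\varphi\le Y_\varphi$. It follows that
$$\det(I+T_{JJ})=\det(I+FE)=\prod_\varphi(1+X_\varphi)+\sum_\varphi(1+X_\varphi)Y_{\varphi+1}Z_{\varphi+2}+Y_0Y_1Y_2-Z_0Z_1Z_2\ge1 .$$

At $\varepsilon=0$, the forms of the node and test gates depend only on $\pi_0,\pi_1,\pi_2$. They vanish on the column $c$ of a test gate, which is a multiple of $e_{\nu''}-e_{\nu'}$. The block of the node and test gates is thus block triangular with diagonal blocks $I+T$ and $I$. By continuity it is a P-matrix for small $\varepsilon>0$. Fix such an $\varepsilon$.

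As $\eta\to0$, the forms of the cleaning gates converge and their columns $c$ tend to zero. So the same argument allows us to add these gates when $\eta$ is small. The walls have $c=0$ and add an identity block for every $W$.

For a cleaning node $\nu$, the range of $C$ contains $c_\nu$ and all $G_\nu e_i$ with $i\ne\nu$. Hence it contains these $e_i$. Using two different cleaning nodes, we obtain all unit vectors. □

From now on $\varepsilon$ is fixed. Constants in $O(\cdot)$ depend only on $\beta$, the program, $\kappa$ and $\varepsilon$. The next lemma is the key property of the gates.

**Lemma 6** *For all sufficiently small $\eta$, independently of $m$, $k$ and $W$, we have $q>0$ and the following holds. Suppose that*
$$v(x)=t(p^k+\xi)\quad\text{with } t>0,\ \|\xi\|_\infty\le\eta,$$
*and let $S$ be admissible at $x$.*

*(a) $u_j(x)<0$ for every wall $j$.*

*(b) If $\nu_k$ is halting, then $\hat x=0$.*

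*(c) Otherwise $\hat v=d^k+\delta$ with $\|\delta\|_\infty=O(\eta)$. If coordinate $i$ is reset at step $k$, then $|\xi_i+\delta_i|\le\beta\eta/2$. If not, then $\delta_i=0$.*

**Proof.** Put $p:=p^k$ and $w:=p+\xi$. By Lemma 4(a), the forms take the following values at $p$.

- The node gate of $\nu$ has the value $\varepsilon$ if $\nu=\nu_k$, and at most $-\varepsilon$ otherwise.
- The test gate of $\nu$ has the value $\varepsilon$ if $\nu=\nu_k$ and the tested register is zero, and at most $-\varepsilon$ otherwise.
- A cleaning gate for $(\nu,i)$ has a value at most $-\kappa$ if $\nu\ne\nu_k$, and at most $2\eta-\beta$ if $\nu=\nu_k$ and $p_i\ne0$.
- For the walls, $g^\nu_\nu(p)\ge\kappa$.

For small $\eta$, all these signs persist at $w$. This proves (a) and (b). In the same way, every form is negative at $e_\nu$ for halting $\nu$, and hence at $b$. Thus $q>0$.

Now let $\nu:=\nu_k$ be non-halting. Then (6) applies. For moves and shrinking nodes it gives $\hat v=d_\nu$. For a test it gives $\hat v=d^k$, because $\ell(f)=0$.

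Let $\nu$ be a cleaning node. By (6), $\delta$ is a combination of the vectors $e_i$ with $p_i=0$. Since $\sum_j\|f_j\|_\infty=O(\eta)$ and $|\ell_j(d_\nu)|\ge\kappa/2$, we also get $\delta=\sum_js_jf_j+O(\eta\|\delta\|_\infty)$. Therefore
$$\delta=\sum_js_jf_j+O(\eta^2),\qquad\|\delta\|_\infty=O(\eta).$$
Fix $i$ with $p_i=0$ and put $\chi:=g^\nu_i(w)/w_\nu$. Then $|\chi-\xi_i|\le N\kappa\eta+O(\eta^2)$, and in particular $|\chi|<2\eta$.

The gate with threshold $\theta$ has $s_j=1$ if $\theta>\chi$, and $s_j=0$ if $\theta<\chi$. So the gate with $\theta=2\eta$ contributes $-2\eta$ to coordinate $i$ of $\sum_js_jf_j$. The others together contribute $2\eta-\chi$, up to an error of at most $\kappa\eta$. Consequently
$$|\xi_i+\delta_i|\le(N+1)\kappa\eta+O(\eta^2)\le\beta\eta/2$$
for small $\eta$. □

## 4 Undecidability of Finite Termination

We fix $\eta$ so that Lemmas 5 and 6 hold and $\|\delta\|_\infty\le1/2$ in Lemma 6(c). We also require that, in the situation of that lemma and with $g:=g^{\nu_k}_{\nu_k}$,
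$$\beta\,g(p^k+\xi)+g(d^k+\delta)\le-\frac{1-\beta}2 .\tag{7}$$
This is possible because the left-hand side is at most $\beta-1+\kappa+O(\eta)$.

Let $\mathcal W$ be the index set of the walls and $\mathcal N$ that of the other gates. Choose $K\ge1$ such that
$$\|(L(d+y))_{\mathcal N}\|\le K$$
for each of the finitely many possible values $d$ of $d^k$ and all $y$ with $\|y\|_\infty\le1$. This constant does not depend on $W$ or $m$.

We first show that the line search produces exactly the step sizes the program needs.

**Proposition 7** *Let $R$, $\bar h$ and $W$ satisfy*
$$W\ge R\ge4K,\qquad WR>3\bar h^2(1+D\beta^{-D}).\tag{8}$$
*Given $m$, let $t_0$ be a power of $\beta$ with*
$$60\,t_0(m+1)^2/(1-\beta)^3\le\beta\eta/2.\tag{9}$$
*Suppose that*
$$\|v(x^0)/t_0-p^0\|_\infty\le\beta\eta/2,\qquad x^0_j\le-2R\ \ (j\in\mathcal W),\qquad\|H(x^0)\|\le\bar h.\tag{10}$$
*Then, for every $\sigma$ and all admissible $S_k$, Algorithm 1 takes the step size $t_0\lambda_k$ as long as $\nu_k$ is not halting. If $\nu_k$ is halting, then $x^{k+1}=0$ and the algorithm stops. All iterates before the last one satisfy $\|H(x^k)\|\ge R$.*

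**Proof.** Write $t_k:=t_0\lambda_k$, $w^k:=v(x^k)/t_k$ and $\xi^k:=w^k-p^k$. We prove by induction on $k$ that the algorithm reaches $x^k$ with the step sizes $t_0,\dots,t_{k-1}$, and that
$$\|\xi^l\|_\infty\le\eta,\qquad\|H(x^l)\|\le\bar h\qquad(l\le k).$$
For $k=0$ this follows from (10).

Assume it holds for $k$. Lemma 4(c) and (9) give
$$\sum_{l\le k}t_l\|w^l\|_\infty\le\beta\eta/2,\qquad\sum_lt_l\le1/2.\tag{11}$$
By Lemma 6(a), every wall $j$ has had $s_j=0$, and hence $\hat x_j=0$, in all steps so far. With $h:=H(x^k)$, it follows that
$$h_j=x^k_j=x^0_j\prod_{l<k}(1-t_l)\le-R\qquad(j\in\mathcal W).\tag{12}$$
In particular, $\|h\|\ge R\ge4K$.

If $\nu_k$ is halting, then $\hat x^k=0$ by Lemma 6(b). This point solves the LCP because $q>0$, so the unit step is accepted.

Now let $\nu_k$ be non-halting. Write $v(\hat x^k)=d^k+\delta^k$ and $x(t):=(1-t)x^k+t\hat x^k$. We proceed in three steps.

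*Step 1: the error stays small.* Define $\xi^{k+1}$ by means of the point $x(t_k)$. Since $v$ is affine and $t_{l+1}=\rho_lt_l$, we have
$$\rho_l\,\xi^{l+1}=\xi^l+\delta^l-t_lw^l\qquad(l\le k).\tag{13}$$
Fix a coordinate $i$. Let $k_0\le k$ be the last step at which $i$ was reset, or $k_0:=0$ if there was none. Lemma 6(c) and (10) give
$$|\xi^{k_0}_i+\delta^{k_0}_i|\le\beta\eta/2,\qquad\delta^l_i=0\quad(k_0<l\le k).$$
By Lemma 4(b), at most one of $\rho_{k_0},\dots,\rho_k$ differs from one. Hence (11) and (13) yield
$$|\xi^{k+1}_i|\le\beta^{-1}(\beta\eta/2+\beta\eta/2)=\eta .$$

*Step 2: the step size $t_k$ is accepted.* By Lemma 2 and the choice of $K$,
$$\|o_{\mathcal N}(t)\|\le Kt\qquad(0\le t\le1).\tag{14}$$
Step 1 and Lemma 6(a) show that $o_{\mathcal W}(t_k)=0$. Therefore
$$\|H(x(t_k))\|\le(1-t_k)\|h\|+Kt_k\le(1-\tfrac34t_k)\|h\| .$$
Since $t_k\le1/2$, we obtain $\|H(x(t_k))\|^2\le(1-t_k)\|h\|^2$. So $t_k$ passes the test in (S.3), and $\|H(x(t_k))\|\le\bar h$.

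*Step 3: all larger step sizes are rejected.* For $t\in[0,1]$, Lemma 2, (12) and (14) give
$$\begin{aligned}\|H(x(t))\|^2&=(1-t)^2\|h\|^2-2(1-t)h^To(t)+\|o(t)\|^2\\&\ge(1-3t)\|h\|^2+\sum_{j\in\mathcal W}o_j(t)\bigl(2(1-t)R+o_j(t)\bigr).\end{aligned}\tag{15}$$
Applied to the earlier steps, (15) shows that $\|H(x^l)\|^2\le\|H(x^{l+1})\|^2+3t_l\bar h^2$. As $t_{k-l}\le\beta^{-l}t_k$, the maximum in (S.3) is at most
$$\|h\|^2+3D\beta^{-D}\bar h^2t_k.\tag{16}$$
Let $t_k/\beta\le t\le1$. With $g$ as in (7), we have $g(w^k)>0$ and
$$g(v(x(t)))=(1-t)t_k\,g(w^k)+t\,g(d^k+\delta^k)\le-\frac{1-\beta}2\,t .$$
The wall $j$ of the node $\nu_k$ therefore has $o_j(t)\ge Wt$. Since $W\ge R$, (15) implies
$$\|H(x(t))\|^2\ge\|h\|^2+t(WR-3\bar h^2).$$
By (8), this exceeds (16). Thus $t$ is rejected, and the induction is complete. □

We can now state the main result.

**Theorem 8** *Let a rational $\beta\in(0,1)$, an integer $D\ge0$ and a two-counter machine be given. There are a rational P-matrix $M$, a rational vector $q>0$ and open balls $\mathcal B_0,\mathcal B_1,\dots$, whose rational centres and radii are computable from the index, with the following property. For every $\sigma\in(0,1)$, every $x^0\in\mathcal B_m$ and all admissible choices of $S_k$:*

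*(a) If the machine halts on input $m$ after $T$ instructions, then Algorithm 1 terminates, and it needs more than $T$ iterations.*

*(b) If the machine does not halt on input $m$, then Algorithm 1 generates an infinite sequence that converges to a point $x^\infty$ with $\|H(x^\infty)\|\ge1$.*

**Proof.** Take a rational $R\ge4K$, and let $t_0=t_0(m)$ be the largest power of $\beta$ satisfying (9). By Lemma 5, the submatrix of $C$ with columns in $\mathcal N$ has a rational right inverse $C^+$. The centre of $\mathcal B_m$ is defined by
$$x_{\mathcal N}:=C^+(t_0p^0-b),\qquad x_{\mathcal W}:=-3Re .$$
It satisfies $v(x)=t_0p^0$. Choose a rational radius, at most one, so small that the first condition in (10) holds on $\mathcal B_m$. The second condition then holds as well.

On all these balls, $x$ and $v(x)$ are bounded independently of $m$ and $W$, and $H_j(x)=x_j$ for $j\in\mathcal W$. Hence $\|H\|\le\bar h$ on all of them, with $\bar h$ independent of $m$ and $W$. Now choose $W$ according to (8). This fixes $M$ and $q$, and Proposition 7 applies.

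Assertion (a) follows at once. In case (b), the Newton points are bounded by (5) and Lemma 6(c), and the step sizes are summable. Hence the iterates converge, and the limit satisfies $\|H(x^\infty)\|\ge R\ge1$. □

**Corollary 9** *For every rational $\beta\in(0,1)$ and every $D\ge0$, there is one LCP with rational data and a P-matrix such that, for every $\sigma$ and every rule for choosing admissible matrices $S_k$:*

*(a) the set of rational starting points from which Algorithm 1 terminates is undecidable;*

*(b) no computable function of a rational starting point bounds the number of iterations of all terminating runs;*

*(c) from every point of some open ball, the iterates converge to a point that is not a solution.*

*In particular, with $D=0$, this holds for the method of Harker and Pang.*

**Proof.** Apply Theorem 8 to the machine of Theorem 3. A decision procedure in (a), applied to the centre of $\mathcal B_m$, would decide whether the machine halts on $m$. A bound as in (b) would give a computable bound on the length of all halting computations, with the same consequence. For (c), take an input on which the machine does not halt. □

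In the runs of Theorem 8, the residual norm is at least one until the last step. The conclusions therefore persist if (S.1) is replaced by a test $\|H(x^k)\|\le\mathrm{tol}$ with $\mathrm{tol}<1$.

These runs also do not rely on degenerate iterates. Up to and including the first degenerate one, an iterate obtained by damped steps has the form $\alpha x^0+y$, with $\alpha>0$ and $(\alpha,y)$ from a countable set. Each $u_j$ is a nonconstant affine function, and the solution $0$ is nondegenerate. So for almost every $x^0\in\mathcal B_m$, the map $H$ is differentiable at all iterates.

## 5 Application to the Standard Starting Point and to Exact Line Search

One might hope to escape Corollary 9 by starting at the origin or by minimizing the residual exactly along each step. We treat these two variants in turn.

**Theorem 10** *Let $D=0$ and let $\beta\in(0,1)$ be rational. There is a rational P-matrix $M'$ such that, for every $\sigma$ and every rule for choosing admissible matrices, the set of rational $q'$ for which Algorithm 1, started at the origin, terminates on LCP$(q',M')$ is undecidable.*

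**Proof.** Take the gates for the machine of Theorem 3. We add variables $z\in\mathbb R$, $\zeta\in\mathbb R^N$ and $\omega\in\mathbb R$, whose purpose is to make the first step land at a point satisfying (10).

Choose a nonsingular rational matrix $A$ with $(1-\beta/2)Ae=b$, and put
$$c_0:=\frac{(1+\beta)(2-\beta)}4,\qquad\gamma:=\frac{R(1+B)}{2W\kappa}.$$
Replace $v(x)$ by
$$v:=Cx+(1+\gamma)zb+A\zeta-\gamma b .$$
Define the enlarged problem through the components of its map $u$:
$$u_x:=Lv,\qquad u_z:=1,\qquad u_\zeta:=\psi-ze,\qquad u_\omega:=-\Lambda(\zeta_1+c_0).$$
Here $\Lambda>0$ is a constant, and the vector $\psi$ will encode the input. The matrix $M'$ is block triangular with diagonal blocks $1,I,M,1$. It is therefore a P-matrix, and it does not depend on $\psi$.

Given $m$ and $t_0$, set
$$\hat v:=\beta^{-1}\bigl(t_0p^0+(1-\beta)\gamma b\bigr),\qquad\psi:=\tfrac\beta2e+A^{-1}(I-CL)\hat v .$$
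The matrix $I-CL$ is nonsingular, since its determinant is $\det M$, and it does not depend on $W$. Fix a compact neighbourhood $\Psi$ of $\frac\beta2e$ on which
$$0<\psi<\beta e,\qquad\beta(1-\psi_1)<c_0<1-\psi_1 .$$
For large $W$ and small $t_0$, we have $\gamma\le1$ and $\psi\in\Psi$.

At the origin, $u_x=\gamma q>0$, $u_z>0$, $u_\zeta>0$ and $u_\omega<0$. The wall components of $H(0)$ equal $-3R/(1-\beta)$. Hence $3R\le\|H(0)\|\le\bar h$, with $\bar h$ independent of $W$, $\Lambda$ and $m$.

By (2), the first Newton point is
$$(x,z,\zeta,\omega)=(L\hat v,\,1,\,\psi-e,\,0),$$
and the value of $v$ there is $\hat v$. At this point $|H_\omega|=\Lambda(1-\psi_1-c_0)$, so the unit step is rejected if $\Lambda$ is large.

The step size $\beta$ leads to a point with
$$v=t_0p^0,\qquad x=t_0Lp^0+(1-\beta)\gamma Lb,\qquad u_\zeta<0,\qquad u_\omega<0 .$$
In particular, $x_j\le-3R$ for all walls $j$. If $t_0\|Lp^0\|\le1$, then $\|o(\beta)\|\le\sqrt N+1$. By Lemma 2, this step is accepted provided that
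$$3R\bigl(\sqrt{1-\beta}-(1-\beta)\bigr)\ge\sqrt N+1 .$$

All requirements, including (8) and (9), can be met by choosing $R$, $\bar h$, $W$ and $\Lambda$ in this order, and then $t_0$ as a computable function of $m$. The first iterate then satisfies (10).

As long as $u_z>0$, $u_\zeta<0$ and $u_\omega<0$, the Newton point has $(z,\zeta,\omega)=(1,0,0)$, where these three signs are the same. So the signs persist along all later steps, the new components of $o(t)$ vanish, and (5) holds unchanged. The proof of Proposition 7 uses the components of $H$ outside $\mathcal W$ only through (14) and the bound $\|H\|\le\bar h$. It therefore applies to the enlarged problem, whose solution is $(0,1,0,0)$. The algorithm terminates if and only if the machine halts on $m$. □

For exact line search, the simulation involves no errors, and the cleaning gates are not needed.

**Theorem 11** *Let the direction in Algorithm 1 be that of Harker and Pang, given by (3). Let (S.3) be replaced by global minimization of $\|H((1-t)x^k+t\hat x^k)\|$ over $t\in[0,1]$. There is an LCP with rational data and a P-matrix for which the set of rational starting points from which this method terminates is undecidable.*

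**Proof.** Take the node and test gates for $\beta=1/2$ and the machine of Theorem 3. Add the $N$ gates $(-\eta(\pi_0+\pi_1+\pi_2),\,e_i)$, which serve only to give $C$ rank $N$. As walls, take the three gates $(-Wg_\varphi,0)$ with $g_\varphi:=\pi_\varphi+\pi_{\varphi+2}$.

As $\eta\to0$, the rows of $M$ belonging to the $N$ added gates tend to unit rows. So $M$ is a P-matrix for small $\eta$ and all $W$, and again $q>0$. Define $K$ as in Section 4 and take a rational $R\ge4K$.

Choose a rational $\alpha_0>0$ with $\alpha_0\sum_k\lambda_k\|p^k\|_\infty\le1/2$, using Lemma 4(c). Take $x^0$ with $v(x^0)=\alpha_0p^0$ and $x^0_{\mathcal W}=-3Re$, as in the proof of Theorem 8. Then $\|H(x^0)\|\le\bar h$, with $\bar h$ independent of $m$ and $W$. Fix $W$ with $RW>\bar h(\bar h+K)$.

We claim that, until a halting node is reached,
$$v(x^k)=\alpha_kp^k,\qquad t_k=\frac{\alpha_k}{1+\alpha_k},\qquad\alpha_{k+1}=\rho_kt_k .$$
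These relations imply $t_k\le\alpha_k\le\alpha_0\lambda_k$. Assume that they hold up to $x^k$, and let $\nu_k$ be non-halting of phase $\varphi$. As in Lemma 6, $\hat v=d^k$.

The only degenerate index is the wall $g_{\varphi+2}$. Since $g_{\varphi+2}(d^k)>0$, condition (3) gives $\hat x_j=0$ for it. Thus all walls have $s_j=0$, and (12) holds.

Put $t^*:=\alpha_k/(1+\alpha_k)$. Then $v(x(t^*))=\rho_kt^*p^{k+1}$. Along the step,
$$g_\varphi=(1+\alpha_k)(t^*-t),\qquad g_{\varphi+1}\ge g_\varphi,\qquad g_{\varphi+2}\ge0 .$$
Hence $o_{\mathcal W}(t)=0$ for $t\le t^*$, while one wall has $o_j(t)\ge W(t-t^*)$ for $t>t^*$.

Let $h:=H(x^k)$ and $h^+:=H(x(t^*))$. As in the proof of Proposition 7, $\|h^+\|\le\|h\|\le\bar h$ and $h^+_j\le-R$ for the walls. From $(1-t^*)h=h^++o(t^*)$ we get $h^Th^+\ge\|h^+\|(\|h^+\|-K)$. The function $o_{\mathcal N}$ is Lipschitz continuous with constant $K$, so Lemma 2 yields
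$$(h^+)^T\bigl(H(x(t))-h^+\bigr)\ge\begin{cases}(t^*-t)\,\|h^+\|\,(\|h^+\|-2K)&\text{if }t<t^*,\\(t-t^*)\bigl(RW-\bar h(\bar h+K)\bigr)&\text{if }t>t^*.\end{cases}$$
Both bounds are positive, so $\|H(x(t))\|>\|h^+\|$ for $t\ne t^*$. Thus $t^*$ is the unique minimizer, and the claim follows.

At a halting node we have $\hat v=b$. Since every form is negative at $b$, (3) gives $\hat x=0$, and the unit step solves the problem. Hence the method terminates if and only if the machine halts on $m$. □

## 6 Final Remarks

The P-matrix property makes every step of Harker and Pang's method well defined and guarantees termination near the solution. We have shown that it leaves global termination undecidable. The difficulty belongs to the method and not to the problem. The LCP of Theorem 8 has the solution $x=0$. More generally, LCPs with a fixed rational P-matrix can be solved in polynomial time by interior point methods; see [15] and the references there.

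Fischer and Kanzow [10] observed that the line search can be regarded as a kind of pivoting rule. Our results show a limit of this comparison. A rule that moves deterministically between bases has finitely many states, so its termination is decidable. The line search gives the iteration an unbounded memory.

The scope of the results should be kept in mind. The data in Theorems 8 and 10 depend on $\beta$, those in Theorem 8 also on $D$, and the arithmetic is exact. The matrices are neither symmetric nor positive semidefinite. The simulation in Theorem 8 is stable under perturbations of the starting point. We do not claim stability under perturbations of $M$ and $q$, since the construction needs all hyperplanes $u_j=0$ to have a common point. Nothing is asserted about the breakpoint step size rules studied in [7] or about the modified methods of [8,13,18,19]. Finally, we do not know the smallest dimension in which termination becomes undecidable.
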